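# Failure of the bang-bang principle for boundary control of subdiffusive semilinear PDEs in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We steer a subdiffusive ($0<\gamma<1$) reaction–diffusion equation on an interval toward a final target, using a bounded boundary flux and no control cost. For unreachable targets, optimal controls have no singular arcs if the equation is linear or if $\gamma=1$. We prove that memory and nonlinearity together create such arcs. Take $\gamma<2/5$, the Fisher–KPP or Allen–Cahn equation with zero initial datum, and a flux between zero and any positive bound. Then every optimal control has a singular arc, for every nonzero continuous nonnegative target that vanishes at the controlled end. This follows from a continuity theorem for optimal controls, which applies where a Legendre type coefficient is positive and is false for each $\gamma>2/5$. For every $\gamma\in(0,1)$ we also obtain singular arcs for an open set of unreachable targets, provided the control bounds are small and the initial datum is a constant equilibrium at which the reaction term has nonzero second derivative. The main tool is an expansion of the switching function in which the control appears through a Riesz potential of order $5\gamma/2$.

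## 1. Introduction

Suppose that a control enters a PDE linearly, obeys pointwise bounds and is not penalized. Unless the target is reached, one expects optimal controls to take only their extreme values. This *bang-bang principle* is one of the basic structural results of parabolic control [13, 20, 21]. Versions of it hold for semilinear heat equations [16, 22].

Antil, Gal and Warma [2] developed the first order theory of optimal control for semilinear equations with a Caputo time derivative. Their examples allow a vanishing control cost. Their admissible controls, however, carry a bound on the time derivative, which excludes jumps from the start. Our goal is to find out what optimal controls look like without that bound. We use the classical setting of the bang-bang principle:

$$
\begin{cases}
\partial_t^\gamma u-u_{xx}=f(u)&\text{in }(0,1)\times(0,T),\\
-u_x(0,t)=z(t),\quad u_x(1,t)=0,\\
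u(\cdot,0)=u_0,
\end{cases}\tag{1.1}
$$

$$
\text{minimize }\tfrac12\|u(T)-u_T\|_{L^2(0,1)}^2\quad\text{over}\quad Z_{ad}=\{z\in L^\infty(0,T):z_a\le z\le z_b\}.\tag{1.2}
$$

Here $z_a<z_b$ are constants. Two of the nonlinearities in [2] serve as examples.

- **Fisher–KPP:** $f(u)=u(1-u)$.
- **Allen–Cahn:** $f(u)=u-u^3$.

A *singular arc* is an open interval on which $z$ is continuous and $z_a<z<z_b$. For an unreachable target there is none if $f$ is affine (Proposition 3.2) or if $\gamma=1$ (Remark 3.3). The main results are the following.

- **An expansion of the switching function** (Theorem 3.4). It identifies a Legendre type coefficient $\kappa(t)$, which at a switching time is produced entirely by the memory.
- **A threshold at $\gamma=2/5$.** If $\gamma<2/5$, optimal controls are continuous wherever $\kappa>0$ (Theorem 5.2). This fails for each $\gamma>2/5$ (Proposition 6.3).
- **Singular arcs for explicit data** (Theorem 5.3). Let $\gamma<2/5$ and $u_0=z_a=0$, and let $f$ be either example. If $u_T\ge0$ is continuous, nonzero and vanishes at $x=0$, then every optimal control has a singular arc. No smallness is assumed.
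- **Singular arcs for every order** (Theorem 6.2). Let $0<\gamma<1$, and let $u_0$ be a constant with $f(u_0)=0\ne f''(u_0)$. For bounds $|z|\le\varepsilon$ with $\varepsilon$ small, an open set of unreachable targets produces a singular arc at a prescribed time.

We do not treat higher dimensions, and we do not decide the continuity theorem at $\gamma=2/5$.

The mechanism is as follows. On a singular arc the adjoint state $p$ has zero Cauchy data at $x=0$. For $\gamma=1$ this forces $p=0$. For $\gamma<1$ the adjoint equation sees the values of $p(0,\cdot)$ after the arc, and $p$ can behave like a nonzero multiple of $x^2$. The second variation of the cost contains $\iint f''(u)\,p\,v^2$, where $v$ is the linearized state. A flux of time frequency $\xi$ creates a boundary layer whose height and width are both of order $|\xi|^{-\gamma/2}$. The resulting integral has size $|\xi|^{-5\gamma/2}$.

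Earlier work on subdiffusive control includes unique continuation for the linear adjoint problem [12], discretization of boundary control with final observation [23], and obstructions to null controllability [6, 15]. To our knowledge, the bang-bang question for the semilinear equation has not been settled before. For $\gamma=1$, singular arcs are studied in [3] for a scalar distributed control; there the switching function is a spatial average, to which unique continuation does not apply. Our limiting problem is the two-phase fractional obstacle problem. Allen, Lindgren and Petrosyan [1] proved that its phases separate when the order is at most one, and Theorem 5.2 is an analogue of their result. We also borrow point selection from [17] and the maximum principle for odd functions from [5].

Section 2 collects the tools. Section 3 derives the optimality system and the expansion. Section 4 gives a criterion for a singular arc, which is applied in Sections 5 and 6. The Appendix contains the proofs of four technical lemmas.

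## 2. The basic functional framework

We write $X\lesssim Y$ for $X\le CY$. Put

$$
\alpha=\frac{5\gamma}2,\qquad c_\gamma=\frac1{8\cos^3(\pi\gamma/4)},\qquad \theta=\min\Big\{\frac\gamma8,\frac{1-\gamma}2\Big\}.
$$

Fix $\nu\in(0,\theta/2]$ so that $(\alpha,\alpha+\nu]$ contains no integer.

Let $A=-\partial_x^2$ with Neumann conditions on $(0,1)$, and let $V_s=D((I+A)^{s/2})$ with norm $|\cdot|_s$. Then $V_s=H^s(0,1)$ for $0\le s<3/2$, and $V_1$ is an algebra. The control operator $\mathbb B$ is the Dirac mass at $0$, which belongs to $V_{-s}$ for $s>1/2$.

For $c\in\mathbb R$ define

$$
P_c(t)=t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma(A-c))=\gamma t^{\gamma-1}\int_0^\infty\tau\Phi_\gamma(\tau)e^{-\tau t^\gamma(A-c)}\,d\tau,\qquad P=P_0.\tag{2.1}
$$

Here $E_{\gamma,\beta}$ is the Mittag-Leffler function and $\Phi_\gamma\ge0$ is the Wright function; see [2, Section 2]. The bound $|E_{\gamma,\beta}(-r)|\lesssim(1+r)^{-1}$ gives, for bounded $t$ and $c$,

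$$
\|P_c^{(j)}(t)\|_{\mathcal L(V_s,V_{s+r})}\lesssim t^{\gamma(1-r/2)-1-j},\qquad 0\le r\le2,\quad j\ge0.\tag{2.2}
$$

The identity $P_c=P+cP*P_c$ lets us move a constant potential into the solution operator.

We use the singular Gronwall inequality [8, Lemma 6.3] and the following standard facts.

**(F1)** Let $0<\lambda<1$ and $\|L^{(j)}(t)\|\lesssim t^{\lambda-1-j}$ for $j=0,1$. Convolution with $L$ maps $L^\infty$ into $C^\lambda$. It maps compactly supported $C^r$ functions into $C^{\lambda+r}$ if $\lambda+r<1$. For an increment $h$, both statements follow by splitting the integral at distance $2h$ from the singularity.

**(F2)** If $p\in L^1(0,T)\cap C^{\gamma+\theta}_{loc}(0,T)$, its right Riemann–Liouville derivative belongs to $C^\theta_{loc}$, and [18, §13]

$$
\Gamma(1-\gamma)\,\partial_{t,T}^\gamma p(t)=\frac{p(t)}{(T-t)^\gamma}+\gamma\int_t^T\frac{p(t)-p(\tau)}{(\tau-t)^{1+\gamma}}\,d\tau .\tag{2.3}
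$$

**(F3)** Put $\Delta_h^2F=F(\cdot+h)-2F+F(\cdot-h)$ and $\Delta_h^4=(\Delta_h^2)^2$. On a compact interval, a continuous $F$ is within $C\sup_h\|\Delta_h^4F\|_\infty$ of a cubic polynomial (Whitney). A bounded family of continuous functions with $|\Delta_h^4F|\lesssim h^\nu$ is equicontinuous (Marchaud). See [7].

**Boundary kernels.** Let $K_c(x,t)=(P_c(t)\mathbb B)(x)$. Let $K$ be the corresponding kernel on the half-line, whose Laplace transform in time is

$$
\widehat K(x,\zeta)=\zeta^{-\gamma/2}e^{-x\zeta^{\gamma/2}}.
$$

Both are extended by zero to $t\le0$. Put $d(x,t)=|t|+x^{2/\gamma}$.

**Lemma 2.1.** *For $0<x\le1$ these kernels are smooth in $t\in\mathbb R$. For $c$ in a bounded set there is $\omega_0>0$ such that*

$$
|\partial_t^jK|+e^{-\omega_0|t|}|\partial_t^jK_c|\lesssim d^{\gamma/2-1-j},\qquad |\partial_t^j(K_c-K)|\lesssim e^{\omega_0|t|}d^{\gamma-1-j}.
$$

*As $|\xi|\to\infty$,*

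$$
\int_0^1\frac{x^2}2|\widehat K(x,i\xi)|^2dx=c_\gamma|\xi|^{-\alpha}+O(|\xi|^{-\infty}),\qquad \int_0^1\frac{x^2}2|\widehat K_c(x,2\omega_0+i\xi)|^2dx\sim c_\gamma|\xi|^{-\alpha}.\tag{2.4}
$$

**Lemma 2.2.** *Let $\lambda>0$ and $r\ge0$, with $\lambda+r<3$ not an integer. Suppose that $|\partial_\tau^jL|\lesssim d^{\lambda-1-\gamma/2-j}$ on bounded sets for $j\le3$, and that $F$ has bounded support and $|F|\le d^r$. Then, for bounded $h$,*

$$
\iint L(x,\tau-h)F(x,\tau)\,dx\,d\tau=\Pi(h)+O(|h|^{\lambda+r}),
$$

*where $\Pi$ is a polynomial of degree less than $\lambda+r$ with bounded coefficients.*

The kernel $K_c$ satisfies this hypothesis with $\lambda=\gamma$, and $K_c-K$ satisfies it with $\lambda=\gamma+\nu$.

**The Riesz kernel.** Let

$$
R(t)=\frac{|t|^{\alpha-1}}{2\Gamma(\alpha)\cos(\pi\alpha/2)}\quad(\alpha\ne1),\qquad R(t)=-\frac1\pi\log|t|\quad(\alpha=1).
$$

Its Fourier transform is $|\xi|^{-\alpha}$ away from the origin. The function $\Psi=\Delta_1^4R$ is even and integrable, and it is $O(|t|^{\alpha-5})$ at infinity. Its Fourier transform is $16\sin^4(\xi/2)|\xi|^{-\alpha}$, so $\int\Psi=0$. Set

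$$
C_\alpha=\int_0^\infty\widehat\Psi(\xi)\frac{d\xi}\xi>0,\qquad \varrho(t)=\frac1{C_\alpha t}\int_0^t\Psi .
$$

Then $\varrho\in L^1(\mathbb R)$ and $\int\varrho=1$. With $\Psi_h=h^{-1}\Psi(\cdot/h)$, and likewise for $\varrho$,

$$
\Delta_h^4R=h^\alpha\Psi_h,\qquad \int_\ell^L\Psi_h\frac{dh}h=C_\alpha(\varrho_\ell-\varrho_L).\tag{2.5}
$$

## 3. The optimal control problem

We make the following assumption.

**(H)** $f\in C^3(\mathbb R)$, $f'$ is bounded, $u_0\in V_2$ and $u_T\in L^2(0,1)$.

The two examples reduce to (H) by truncation, as explained where they are used. Controls are extended by zero outside $(0,T)$. The state is the mild solution

$$
u=u_0+P*(f(u)-Au_0+\mathbb Bz).
$$

Put $q=f'(u)$. For $\phi\in L^2(0,1)$, define the adjoint state $p$, the *switching function* $\sigma$ and the coefficient $\kappa$ by

$$
p(t)=P(T-t)\phi+\int_t^TP(\tau-t)\,q(\tau)p(\tau)\,d\tau,\tag{3.1}
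$$

$$
\sigma(t)=p(0,t),\qquad \kappa(t)=c_\gamma f''(u(0,t))\,p_{xx}(0,t).
$$

We compare $p$ with the adjoint state for a constant potential $a$:

$$
p_\phi(t)=P_a(T-t)\phi,\qquad \sigma_\phi(t)=p_\phi(0,t).
$$

By (2.2), $p_\phi$ is smooth in $t<T$ with values in $V_1$. Let $\mathcal N$ be the maximum of $|f'-a|+|f''|+|f'''|$ on the range of $u$.

In this section $I\subset(0,T)$ is a compact interval. Implicit constants depend only on $\gamma,T,I$ and on upper bounds for $|a|$, $\mathcal N$, $|f(0)|$, $\|f'\|_\infty$, $|u_0|_2$ and $\|z\|_\infty$.

**Lemma 3.1 (Regularity).** *Under (H), the state and the adjoint state exist and are unique. Moreover:*

1. *$u$ is bounded in $C^\theta([0,T];V_1)$, and $|u(x,\tau)-u(0,t)|\lesssim d(x,\tau-t)^{\gamma/2-\nu}$. With $v=K*z$, the functions $v(x,\cdot)$ and $(u-v)(x,\cdot)$ are bounded in $C^{\gamma/2}[0,T]$ and $C^{2\gamma/3}[0,T]$, respectively, uniformly in $x$.*
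2. *We have $p_x(0,t)=0$ and $\partial_{t,T}^\gamma p-p_{xx}=qp$. For $s=0,1$,*
$$
|p(t)|_1\lesssim(T-t)^{\gamma(1+s)/2-1}|\phi|_s,\qquad \|p\|_{C^{\gamma+\theta}(I;V_1)}+\|p_{xx}\|_{C^\theta(I;V_1)}\lesssim|\phi|_0 .
$$
*The same bounds hold for $p_\phi$. They hold for $p-p_\phi$ with an additional factor $\mathcal N$.*

In particular $\kappa$ is continuous on $(0,T)$. By (2.3),

$$
p_{xx}(0,t)=-\frac\gamma{\Gamma(1-\gamma)}\int_t^T\frac{\sigma(\tau)}{(\tau-t)^{1+\gamma}}\,d\tau\qquad\text{whenever }\sigma(t)=0.\tag{3.2}
$$

Let $\tilde z$ be another control, with state $\tilde u$, and put $w=\tilde u-u$. Then $w=P*G$ with $G=f(\tilde u)-f(u)+\mathbb B(\tilde z-z)$. Pairing (3.1) with $G$ and using Fubini's theorem gives the exact identity

$$
(w(T),\phi)=\int_0^T\sigma(\tilde z-z)\,dt+\iint p\,\big[f(\tilde u)-f(u)-f'(u)w\big]\,dx\,dt.\tag{3.3}
$$

**Proposition 3.2 (First order conditions).** *Under (H), problem (1.2) has a solution. If $z$ is optimal and $\phi$ is a positive multiple of $u(T)-u_T$, then*

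$$
z=z_a\ \text{ a.e. on }\{\sigma>0\},\qquad z=z_b\ \text{ a.e. on }\{\sigma<0\}.\tag{3.4}
$$

*If $f$ is affine and $\phi\ne0$, then $z$ is bang-bang.*

*Proof.* The set $Z_{ad}$ is weakly-$*$ compact, and the states are precompact in $C([0,1]\times[0,T])$. This gives existence. Since $\|w\|_\infty\lesssim\|\tilde z-z\|_\infty$, identity (3.3) gives $\int\sigma(\tilde z-z)\ge0$ for all $\tilde z\in Z_{ad}$, which is (3.4).

If $f'=a$, then $\sigma(T-s)=(P_a(s)\phi)(0)$, and the right side is analytic for $s>0$. Write $\phi=\sum\phi_l\cos l\pi x$. The Laplace transform of this function is $\sum\phi_l(\zeta^\gamma+l^2\pi^2-a)^{-1}$, which vanishes identically only if $\phi=0$. Otherwise the zeros of $\sigma$ are isolated. ∎

**Remark 3.3.** For $\gamma=1$, a singular arc gives $p=p_x=0$ at $x=0$ during a time interval. Parabolic unique continuation [19] gives $p=0$ for all $x$ during that interval. Backward uniqueness [14] then gives $\phi=0$, so the target is reached.

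The next theorem holds for every bounded control, optimal or not.

**Theorem 3.4 (Expansion of the switching function).** *Assume (H). For each $t\in I$ there is a polynomial $\Pi_t$ of degree at most $\alpha$, with coefficients $O(\mathcal N|\phi|_0)$, such that for $t+h\in I$*

$$
\big|(\sigma-\sigma_\phi)(t+h)-\kappa(t)(R*z)(t+h)-\Pi_t(h)\big|\lesssim\mathcal N|h|^\nu\big(|\phi|_0|h|^\alpha+|\sigma(t)|\big).\tag{3.5}
$$

*In particular, if $[t-2h,t+2h]\subset I$, then*

$$
\big|\Delta_h^4(\sigma-\sigma_\phi)(t)-\kappa(t)h^\alpha(\Psi_h*z)(t)\big|\lesssim\mathcal Nh^\nu\big(|\phi|_0h^\alpha+|\sigma(t)|\big).\tag{3.6}
$$

*Proof.* Normalize $|\phi|_0=1$. Put $c=q(0,t)$, $b=f''(u(0,t))$ and $m=p_{xx}(0,t)$. Subtracting the two adjoint equations gives

$$
(\sigma-\sigma_\phi)(t')=\int_0^T\!\!\int_0^1K_c(x,\tau-t')\big[(q-c)p+(c-a)p_\phi\big]\,dx\,d\tau .
$$

Any contribution with $C^3(I)$ norm $O(\mathcal N)$ can be discarded, by Taylor's formula.

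Choose $\chi\in C_c^\infty(0,T)$ equal to one near $I$. The bracket is $O(\mathcal N)$ in $L^1$, so by Lemma 2.1 its product with $1-\chi$ can be discarded. So can a term $\chi F$ such that $F$ and its first three time derivatives are $O(\mathcal N)$, since the derivatives in $t'$ may be put on $\chi F$. This removes $(c-a)p_\phi$, and it will remove terms independent of $\tau$.

Write $d=d(x,\tau-t)$, so that $x^2\le d^\gamma$. On the support of $\chi$, Lemma 3.1 gives

$$
\begin{aligned}
p(x,\tau)&=\sigma(t)+\tfrac12mx^2+O(d^{\gamma+2\nu}),\\
q(x,\tau)-c&=b\,(u(x,\tau)-u(0,t))+O(\mathcal Nd^{\gamma-2\nu})=O(\mathcal Nd^{\gamma/2-\nu}),\\
u(x,\tau)&=u(x,t)+v(x,\tau)-v(x,t)+O(d^{\gamma/2+\nu}).
\end{aligned}
$$

Since $\nu\le\gamma/6$, we obtain, up to an $O(\mathcal N)$ function of $x$ alone,

$$
(q-c)p=\tfrac12bm\,x^2\big(v(x,\tau)-v(x,t)\big)+O\big(\mathcal N|\sigma(t)|\big)+O\big(\mathcal Nd^{3\gamma/2+\nu}\big).
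$$

By Lemma 2.2, the last two terms contribute a polynomial and errors $O(\mathcal N|\sigma(t)||h|^\gamma)$ and $O(\mathcal N|h|^{\alpha+\nu})$.

The first term is $O(\mathcal Nd^{3\gamma/2})$. Lemma 2.2 applied to $K_c-K$ therefore lets us replace $K_c$ by $K$. We may then discard $v(x,t)$. We may also remove $\chi$ and integrate over $\tau\in\mathbb R$, because $|v|\lesssim(1+|\tau|)^{\gamma/2-1}$. What remains is

$$
bm\int_0^1\frac{x^2}2\int_{\mathbb R}K(x,\tau-t')\,v(x,\tau)\,d\tau\,dx=bm\,(M*z)(t').
$$

By Plancherel's theorem, $\widehat M$ is the first integral in (2.4). Hence $M-c_\gamma R\in C^\infty(\mathbb R)$, which proves (3.5). Taking fourth differences and using (2.5) gives (3.6). ∎

## 4. A criterion for singular arcs

A control whose averages stay close to an interior value could still switch rapidly between the bounds. We show that (3.4) and (3.6) exclude this when $\kappa>0$. Put $D=[-\frac12,\frac12]$.

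**Proposition 4.1.** *For each $B\ge1$ there is $\eta_0=\eta_0(\gamma,B)\in(0,\frac12)$ with the following property. Let $\Sigma\in C(D)$, $Z\in L^\infty(\mathbb R)$ and $\beta:D\to\mathbb R$ satisfy:*

- *(a) $|Z|\le B$ a.e. in $\mathbb R$, and $\Sigma Z\le-|\Sigma|$ a.e. in $D$;*
- *(b) whenever $[s-2h,s+2h]\subset D$,*
$$
|\Delta_h^4\Sigma(s)-\beta(s)h^\alpha(\Psi_h*Z)(s)|\le Bh^\nu(h^\alpha+|\Sigma(s)|);
$$
- *(c) $|\beta-1|\le\eta_0$, and $|\int_JZ|\le\eta_0$ for every interval $J\subset D$.*

*Then, on $[-\frac18,\frac18]$, we have $\Sigma=0$, and $Z$ is continuous with $|Z|\le\frac12$.*

*Proof.* Let $(\Sigma_j,Z_j,\beta_j)$ satisfy the hypotheses with $\eta_j\to0$ in place of $\eta_0$. It suffices to prove the conclusion for large $j$. Since $Z_j\to0$ weakly-$*$ on $D$ and $\varrho\in L^1$,

$$
\lim_{h_0\to0}\ \limsup_{j\to\infty}\ \sup_{|s|\le3/8}|\varrho_{h_0}*Z_j(s)|=0.\tag{4.1}
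$$

*Step 1: $\Sigma_j\to0$ uniformly.* By (a) and (c), every interval of length $2\eta_j$ in $D$ contains a zero of $\Sigma_j$. An interval of length $14\eta_j$ thus contains four zeros at mutual distances at least $2\eta_j$. By (b), $|\Delta_h^4\Sigma_j|\lesssim h^\nu(1+\|\Sigma_j\|_\infty)$. Whitney's theorem and Lagrange interpolation at these zeros give

$$
\|\Sigma_j\|_\infty\lesssim\eta_j^\nu(1+\|\Sigma_j\|_\infty).
$$

*Step 2: rescaling.* Suppose that, along a subsequence, $\Sigma_j(s_j^*)\ne0$ with $|s_j^*|\le\frac14$. Let $s_j$ maximize $|\Sigma_j(s)|^{1/(\alpha+\nu)}-|s-s_j^*|$ over $D$. Define $r_j,\ell_j>0$ by

$$
|\Sigma_j(s_j)|=r_j^{\alpha+\nu}=\ell_j^\alpha .
$$

Then $|s_j-s_j^*|\le r_j\to0$ and $\ell_j/r_j\to0$. Moreover

$$
|\Sigma_j(s)|\le(r_j+|s-s_j|)^{\alpha+\nu}\qquad(s\in D).\tag{4.2}
$$

For $|s-s_j|\le r_j$ and $h\le\frac1{16}$, (b) and (4.2) give $|\Psi_h*Z_j(s)|\lesssim(\ell_j/h)^\alpha+h^\nu$. By (2.5), for fixed $L>0$ and $h_0\le\frac1{16}$ and for large $j$,

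$$
|\varrho_{L\ell_j}*Z_j(s)-\varrho_{h_0}*Z_j(s)|\lesssim L^{-\alpha}+h_0^\nu.\tag{4.3}
$$

The functions $y\mapsto\ell_j^{-\alpha}\Sigma_j(s_j+\ell_jy)$ are locally bounded by (4.2), and locally equicontinuous by (b) and (F3). Along a subsequence they converge locally uniformly to some $\Sigma$, while $Z_j(s_j+\ell_jy)$ converges weakly-$*$ to some $Z$. On all of $\mathbb R$,

$$
|\Sigma|\le|\Sigma(0)|=1,\qquad \Sigma Z\le-|\Sigma|,\qquad \Delta_h^4\Sigma=h^\alpha\Psi_h*Z,\qquad |\varrho_L*Z|\le CL^{-\alpha}.\tag{4.4}
$$

The last bound follows from (4.1) and (4.3), with $C$ independent of $L$.

*Step 3: (4.4) is impossible.* Let $\omega(y)=1/\cosh(y/L)$, $0<h\le L$ and $e=h/L$. Write $\nabla_{\pm h}F=F(\cdot\pm h)-F$, and set

$$
S^2=\int\omega\Sigma^2,\qquad X^2=\int\omega(\Delta_h^2\Sigma)^2,\qquad Y^2=\sum_\pm\int\omega(\nabla_{\pm h}\Sigma)^2 .
$$

We use $|\nabla_{\pm h}\omega|\lesssim e\omega$, $|\Delta_h^2\omega|\lesssim e^2\omega$ and the product rule

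$$
\Delta_h^2(FG)=F\Delta_h^2G+G\Delta_h^2F+\sum_\pm\nabla_{\pm h}F\,\nabla_{\pm h}G .
$$

Taking $F=G=\Sigma$ and integrating against $\omega$ gives $Y^2\le2SX+Ce^2S^2$. Taking $F=\omega$ and $G=\Sigma$ then gives, by Young's inequality,

$$
\int\omega\Sigma\,\Delta_h^4\Sigma\ge X^2-CX(eY+e^2S)\ge-Ce^4S^2 .
$$

Integrate against $h^{-1-\alpha}dh$ over $(\ell,L)$, use (2.5) and (4.4), and let $\ell\to0$. Since $S^2\le\int\omega|\Sigma|$, we find

$$
-CL^{-\alpha}\int\omega|\Sigma|\le C_\alpha\int\omega\Sigma\,(Z-\varrho_L*Z)\le-C_\alpha(1-CL^{-\alpha})\int\omega|\Sigma| .
$$

This is false for large $L$. Hence $\Sigma_j=0$ on $[-\frac14,\frac14]$ for large $j$.

*Step 4: the control.* Now (b) gives $|\Psi_h*Z_j(s)|\le2Bh^\nu$ for $|s|\le\frac18$ and $h\le\frac1{16}$. By (2.5), $\varrho_h*Z_j$ converges uniformly on this interval as $h\to0$. Thus $Z_j$ is continuous there, and $|Z_j|\le Ch_0^\nu+|\varrho_{h_0}*Z_j|$. We conclude by (4.1). ∎

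## 5. Continuity of optimal controls for $\gamma<2/5$

In this section $\alpha<1$. For $Z\in L^\infty(\mathbb R)$ put

$$
\mathcal IZ(s)=\int_{\mathbb R}\big(R(s-y)-R(y)\big)Z(y)\,dy .
$$

The integral converges absolutely. We have $\mathcal I1=0$ and $|\mathcal IZ(s)-\mathcal IZ(s')|\lesssim\|Z\|_\infty|s-s'|^\alpha$.

**Lemma 5.1.** *Let $Z$ be bounded and $\Sigma=\mathcal IZ$. If $(\Sigma(s)-\Sigma(s'))(Z(s)-Z(s'))\le0$ for all $s,s'$ outside a null set, then $Z$ is constant a.e.*

*Proof.* Fix $\lambda\in\mathbb R$, and put $Y(s)=Z(\lambda+s)-Z(\lambda-s)$ and $U(s)=\Sigma(\lambda+s)-\Sigma(\lambda-s)$. These functions are odd, $U=\mathcal IY$, and $UY\le0$ a.e. Let $U^r,Y^r$ be their convolutions with an even nonnegative mollifier supported in $[-r,r]$. Define

$$
\mathcal LF(s)=\int_0^\infty\frac{2F(s)-F(s+h)-F(s-h)}{h^{1+\alpha}}\,dh .
$$

Then $\mathcal LU^r=cY^r$ with $c>0$. For compactly supported $Y$ this is the inversion formula for the Riesz potential. The general case follows by symmetric truncation and dominated convergence, since oddness and the Hölder bound keep the numerator bounded in $h$.

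Suppose that $U$ is positive somewhere on $(0,\infty)$. Choose $\epsilon>0$ with $2\mu:=\sup_{s>0}(U(s)-\epsilon s)>0$. Choose $r$ so that $U$ oscillates by less than $\mu$ on intervals of length $2r$. The odd function $F(s)=U^r(s)-\epsilon s$ attains its maximum $M>\mu$ over $[0,\infty)$ at some $s_0>0$.

On $[s_0-r,s_0+r]$ we have $U>0$, and therefore $Y\le0$. Hence $\mathcal LF(s_0)=cY^r(s_0)\le0$. But oddness gives

$$
\mathcal LF(s_0)=\int_0^\infty(M-F(y))\Big(\frac1{|s_0-y|^{1+\alpha}}-\frac1{(s_0+y)^{1+\alpha}}\Big)dy+\int_0^\infty\frac{2M\,dy}{(s_0+y)^{1+\alpha}}>0 .
$$

So $U\le0$ on $(0,\infty)$. The same argument applies to $(-U,-Y)$, and thus $U=0$ and $Y=0$. As $\lambda$ was arbitrary, $Z$ is constant. ∎

**Theorem 5.2 (Continuity).** *Assume (H) and $0<\gamma<2/5$. Every $z\in Z_{ad}$ that satisfies (3.4), and in particular every optimal control, has a continuous representative on the open set $\{t\in(0,T):\kappa(t)>0\}$.*

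*Proof.* Let $I$ be a compact interval in this set, and let $\vartheta>0$. Write $z_J$ for the mean of $z$ over $J$.

**Claim.** There is $\ell>0$ such that, for every interval $J\subset I$ with $|J|\le\ell$ and $z_a+\vartheta\le z_J\le z_b-\vartheta$, we have $|z-z_J|\le\vartheta/2$ a.e. in $J$.

Suppose that intervals $J_j$ with $|J_j|\to0$ violate this. By (3.4), each contains a zero $t_j$ of $\sigma$. Put $r_j=8|J_j|$ and

$$
Z_j(s)=\frac{z(t_j+r_js)-z_{J_j}}\vartheta,\qquad \Sigma_j(s)=\frac{\sigma(t_j+r_js)}{\vartheta\,\kappa(t_j)\,r_j^\alpha}.
$$

Apply Theorem 3.4 with $a=0$ on a slightly larger interval. The polynomial in (3.5) is constant and $\sigma_\phi$ is smooth, so $\Sigma_j-\mathcal IZ_j\to0$ locally uniformly. Along a subsequence, $Z_j\to Z$ weakly-$*$ and $\Sigma_j\to\Sigma=\mathcal IZ$ locally uniformly. We may assume that the rescaled bounds converge, to $Z_-<Z_+$.

Then $Z_-\le Z\le Z_+$. By (3.4), $Z=Z_-$ a.e. on $\{\Sigma>0\}$ and $Z=Z_+$ a.e. on $\{\Sigma<0\}$. Lemma 5.1 shows that $Z$ is constant. Each $Z_j$ has mean zero on a subinterval of $[-\frac18,\frac18]$ of length $\frac18$, so $Z=0$.

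Consequently, for large $j$, Proposition 4.1 applies with $\beta_j(s)=\kappa(t_j+r_js)/\kappa(t_j)$ and a fixed $B$. Indeed, (a) follows from (3.4), (b) from (3.6), and (c) from the weak convergence and the continuity of $\kappa$. It gives $|z-z_{J_j}|\le\vartheta/2$ on $J_j$. This contradiction proves the claim.

Now let $t,t'$ be Lebesgue points of $z$ in the interior of an interval $J^1\subset I$ with $|J^1|\le\ell$. Suppose that $|z(t)-z(t')|>4\vartheta$, and let $c$ be the midpoint of these two values. Then $z_a+2\vartheta<c<z_b-2\vartheta$. Sliding a short interval from $t$ to $t'$, we find $J^0\subset J^1$ with $z_{J^0}=c$.

Enlarge $J^0$ continuously to $J^1$ through intervals $J^\tau$. If $|z_{J^\tau}-c|\le\vartheta$, the claim applies to $J^\tau$, and averaging over $J^0$ improves this bound to $\vartheta/2$. By continuity the bound persists up to $\tau=1$. The claim then gives $|z(t)-z(t')|\le\vartheta$, a contradiction.

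Thus $z$ is uniformly continuous on its Lebesgue points in the interior of $I$. ∎

We apply this to concave reaction terms. Assume

$$
f\in C^3(\mathbb R),\quad f(0)=0,\quad f''<0\text{ on }(0,\infty),\quad 0\le u_0\in V_2,\quad z_a=0.\tag{5.1}
$$

Both examples are covered. To reduce to (H), multiply $f$ by a cutoff with values in $[0,1]$, and let $L$ be the Lipschitz constant of the result. Then $f(r)+Lr$ is nondecreasing and $P_{-L}$ preserves positivity, so Picard iteration gives

$$
u\ge K_{-L}*z\ge0.\tag{5.2}
$$

The truncated function also satisfies $f(r)\le\max\{f'(0),0\}\,r$ for $r\ge0$. Gronwall's inequality therefore bounds $u$ independently of the cutoff and of $z\in Z_{ad}$. A sufficiently wide cutoff does not affect the problem.

**Theorem 5.3 (Singular arcs for explicit data).** *Assume (5.1), $0<\gamma<2/5$ and $u_T\in C[0,1]$. Let $T>0$ and $z_b>0$ be arbitrary.*

1. *Let $z\ne0$ be an optimal control with $u(0,T)>u_T(0)$, and put $t_*=\operatorname{ess\,sup}\{t:z(t)>0\}$. Then $0<t_*<T$ and $z$ is continuous near $t_*$. Every left neighborhood of $t_*$ contains a singular arc.*
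2. *If $u_0=0$, $u_T\ge0$, $u_T\not\equiv0$ and $u_T(0)=0$, then the target is unreachable and part 1 applies to every optimal control.*

*Proof.* (1) The function $\phi=u(T)-u_T$ is continuous, and $\phi(0)>0$. The Neumann heat semigroup is a strongly continuous contraction semigroup on $C[0,1]$. By (2.1) and Gronwall's inequality, $\|p(t)\|_\infty\lesssim(T-t)^{\gamma-1}$. The integral in (3.1) is therefore $O((T-t)^{2\gamma-1})$, and

$$
(T-t)^{1-\gamma}\sigma(t)\to\phi(0)/\Gamma(\gamma)>0\qquad(t\to T).
$$

So $z=0$ near $T$, and $0<t_*<T$.

By (3.4), $\sigma\ge0$ on $(t_*,T)$, while $\sigma\le0$ at points arbitrarily close to $t_*$. Hence $\sigma(t_*)=0$, and (3.2) gives $p_{xx}(0,t_*)<0$. The kernel $K_{-L}$ is strictly positive for $t>0$, so (5.2) gives $u(0,t_*)>0$. Thus $f''(u(0,t_*))<0$ and $\kappa(t_*)>0$.

By Theorem 5.2, $z$ is continuous near $t_*$. It vanishes at $t_*$, but does not vanish identically on any left neighborhood. This gives the arcs.

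(2) For $z=0$ we have $u=0$ and $\sigma(t)=-(P_{f'(0)}(T-t)u_T)(0)<0$, which violates (3.4). So every optimal control is nonzero, and (5.2) gives $u(0,T)>0=u_T(0)$. ∎

**Example 5.4.** Take $\gamma=1/3$, $f(u)=u(1-u)$, $u_0=0$, $0\le z\le1$ and $u_T(x)=x$. For every $T>0$, no optimal control is bang-bang. If $f$ is replaced by its linearization $f(u)=u$, every optimal control is bang-bang.

## 6. Singular arcs for every order

For larger $\gamma$ we need switching functions that are very flat at one point. Let $\mathcal E$ be the linear span of the functions $\cos l\pi x$, $l\ge0$.

**Lemma 6.1.** *Let $a\in\mathbb R$, $t_0\in(0,T)$ and $k\ge1$.*

1. *Every polynomial of degree at most $k$ is the Taylor polynomial of order $k$ at $t_0$ of some $\sigma_\phi$ with $\phi\in\mathcal E$.*
2. *There is $\phi_0\in\mathcal E$ with $m_0:=\partial_x^2p_{\phi_0}(0,t_0)>0$ and the following property. The function $(T-t)^{1-\gamma}(t-t_0)^{-k}\sigma_{\phi_0}(t)$ is continuous on $[0,T]$, positive at $t_0$ and nonzero at $0$ and $T$. Its zeros are simple and finite in number.*

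**Theorem 6.2 (An open set of targets).** *Let $0<\gamma<1$. Assume (H), and let $u_0=\bar u$ be a constant with $f(\bar u)=0\ne f''(\bar u)$. Fix $t_0\in(0,T)$ and $\vartheta>0$. Let $z_a=-\varepsilon$ and $z_b=\varepsilon$, with $\varepsilon>0$ sufficiently small. Then there is an open ball of unreachable targets in $L^2(0,1)$ for which every optimal control is continuous on $[t_0-\varepsilon^\vartheta,t_0+\varepsilon^\vartheta]$ and satisfies $|z|\le\varepsilon/2$ there.*

The states stay within $O(\varepsilon)$ of $\bar u$. After truncation, the theorem therefore covers both examples at $\bar u=1$.

*Proof.* Changing all signs if necessary, assume $b:=f''(\bar u)>0$, and put $a=f'(\bar u)$. Replace $u$ by $(u-\bar u)/\varepsilon$ and $z$ by $z/\varepsilon$, and transform the target accordingly. The new problem has zero initial datum, bounds $|z|\le1$ and nonlinearity $f_\varepsilon(r)=f(\bar u+\varepsilon r)/\varepsilon$. Its states are uniformly bounded, and

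$$
\mathcal N\lesssim\varepsilon,\qquad f_\varepsilon''=\varepsilon(b+O(\varepsilon))\text{ on bounded sets},\qquad \|u-K_a*z\|_\infty\lesssim\varepsilon.\tag{6.1}
$$

We construct a reference control that vanishes near $t_0$ and nearly satisfies (3.4). We then show that optimal controls are weakly close to it, and apply Proposition 4.1.

*Step 1: parameters.* Let $Z^\circ(s)=-\operatorname{sgn}(s)\mathbf 1_{\{|s|>1\}}$ and

$$
W(s)=\int_{\mathbb R}\Big(R(s-y)-\sum_{j=0}^3\frac{s^j}{j!}R^{(j)}(-y)\Big)Z^\circ(y)\,dy .
$$

This function is continuous, smooth on $(-1,1)$, and $O(1+s^4)$. Put $B=\|W^{(4)}\|_{C(D)}+3$, and let $\eta_0$ be given by Proposition 4.1.

Let $\eta>0$ be a small number, to be fixed in Step 5 in terms of $\gamma$ alone. By mollification and Weierstrass approximation there is a polynomial $Q$ with

$$
|W-Q|\le\eta\ \text{ on }[-2,2],\qquad |Q^{(4)}|\le B-2\ \text{ on }D .
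$$

Put $n=\max\{4,\deg Q\}$. Choose an odd integer

$$
k>\max\{3/\eta,\ 2n+6,\ 128/\gamma,\ \alpha+1/\vartheta\}
$$

so large that $|W-Q|\le\frac14|s|^k$ for $|s|\ge2$.

Take $\phi_0$ from Lemma 6.1 and write $\sigma_0=\sigma_{\phi_0}=c_0(t-t_0)^k+\cdots$, where $c_0>0$. Choose $r_0$ so that $[t_0-2r_0,t_0+2r_0]\subset(0,T)$, and so that on this interval $\sigma_0/(c_0(t-t_0)^k)$ lies in $[\frac34,\frac54]$. With $\kappa_0=c_\gamma bm_0$, define $\delta$ and $\Lambda$ by

$$
\Lambda=c_0\delta^k=\varepsilon\kappa_0\delta^\alpha .
$$

Thus $\varepsilon$ is a constant multiple of $\delta^{k-\alpha}$. We write $t=t_0+\delta s$. Below, $o(1)$ refers to $\varepsilon\to0$. Implicit constants may depend on all these choices but not on $\varepsilon$, while $C_\gamma$ depends only on $\gamma$.

*Step 2: the reference control.* Set $z^\circ=0$ for $|s|\le1$ and $z^\circ=-\operatorname{sgn}\sigma_0$ elsewhere in $(0,T)$. Let $u^\circ$ be its state. Since $z^\circ(t)=Z^\circ(s)$ for $|t-t_0|\le2r_0$, we have

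$$
(R*z^\circ)(t)=\Pi^\circ(t-t_0)+\delta^\alpha\big(W(s)+O(\delta^{4-\alpha}s^4)\big)\qquad(|t-t_0|\le r_0).
$$

Here $\Pi^\circ$ is the cubic Taylor polynomial at $t_0$, whose coefficients are $O(\delta^{-3})$.

Apply (3.5) at $t_0$ to the pair $(z^\circ,\phi_0)$. By Lemma 3.1, this pair has $\sigma(t_0)=O(\varepsilon)$ and $\kappa(t_0)=\varepsilon\kappa_0+O(\varepsilon^2)$. On $|t-t_0|\le r_0$ its switching function is therefore

$$
\sigma_0(t)+\Pi(t-t_0)+\Lambda\big[(W-Q)(s)+o(1)(1+s^4)\big],
$$

where $\Pi(t-t_0)$ is $\Lambda Q(s)$ plus a cubic polynomial. The coefficients of $\Pi$ are $O(\varepsilon\delta^{-n})$.

By Lemma 6.1 we can choose $\phi_1$, in a fixed finite-dimensional subspace of $\mathcal E$ and of size $O(\varepsilon\delta^{-n})$, such that $\sigma_{\phi_1}$ has Taylor polynomial $-\Pi$ to order $k$ at $t_0$. Put $\phi^\circ=\phi_0+\phi_1$, and let $p^\circ,\sigma^\circ$ correspond to $(z^\circ,\phi^\circ)$. Near $t_0$, adding $\phi_1$ changes the switching function by $\sigma_{\phi_1}+O(\varepsilon^2\delta^{-n})$. The last error is $o(\Lambda)$, so

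$$
\sigma^\circ=(1+o(1))\sigma_0+\Lambda\big[(W-Q)(s)+o(1)(1+s^4)\big]\qquad(|t-t_0|\le r_0).\tag{6.2}
$$

In particular, $|\sigma^\circ-\sigma_0|\le\frac12|\sigma_0|$ for $2\delta\le|t-t_0|\le r_0$.

For $|t-t_0|>r_0$, Lemma 3.1 gives $|\sigma^\circ-\sigma_0|\lesssim\varepsilon\delta^{-n}(T-t)^{\gamma-1}$. By Lemma 6.1, the inequality $|\sigma^\circ-\sigma_0|\le\frac12|\sigma_0|$ can fail there only on a set of measure $O(\varepsilon\delta^{-n})$ that stays away from $T$. The integral of $|\sigma^\circ-\sigma_0|$ over that set is $O(\varepsilon^2\delta^{-2n})=o(\Lambda\delta)$.

Let $z$ be admissible and $g=z-z^\circ$. Then $|g|\le2$, and $\sigma_0g\ge0$ for $|s|>1$. On $|s|\le1$ we have $\int|\sigma_0g|\,dt\le\frac52\Lambda\delta/k\le\eta\Lambda\delta$. Together with (6.2), these estimates give

$$
\int_0^T\sigma^\circ g\,dt\ge\frac12\int_{|s|>2}|\sigma_0g|\,dt-10\eta\Lambda\delta.\tag{6.3}
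$$

*Step 3: the targets.* Put $\lambda=\delta^7/\Lambda$, and consider the open ball of targets

$$
u_T=u^\circ(T)-\lambda(\phi^\circ+\psi),\qquad |\psi|_0<\Lambda^2 .
$$

Let $z$ be optimal for one of them, with state $u$. Put $w=u-u^\circ$ and $g=z-z^\circ$. Comparing the costs of $z$ and $z^\circ$ gives

$$
\frac1{2\lambda}|w(T)|_0^2+(w(T),\phi^\circ)\le C\Lambda^2 .
$$

By (3.3) and (6.3),

$$
\frac{\Lambda}{2\delta^7}|w(T)|_0^2+\frac12\int_{|s|>2}|\sigma_0g|\,dt+\iint p^\circ\mathcal R\le11\eta\Lambda\delta,\tag{6.4}
$$

where $\mathcal R=\frac12\varepsilon(b+O(\varepsilon))w^2$ is the Taylor remainder of $f_\varepsilon$.

*Step 4: the quadratic term.* We first use the crude bound $|\iint p^\circ\mathcal R|\lesssim\varepsilon$ in (6.4). Since $\alpha<5/2$, it gives

$$
|w(T)|_0\lesssim\delta^2,\qquad \int_{|s|>2}|\sigma_0g|\,dt\lesssim\varepsilon .
$$

Split $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to $|t-t_0|\le\delta^{15/16}$. The zero of $\sigma_0$ at $t_0$ has order $k$, and its other zeros are simple. Hence

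$$
\|g_2\|_{L^1}\lesssim\delta^{k/16-\alpha}+\varepsilon^{1/2}\lesssim\delta^{4/\gamma}.
$$

As $|g_2|\le2$, Lemma 2.1 gives $|K_a*g_2|\lesssim\|g_2\|_{L^1}^{\gamma/2}\lesssim\delta^2$. By (6.1),

$$
w=w_1+O(\delta^2)\quad\text{on }[0,1]\times[0,T],\qquad w_1:=K_a*g_1 .
$$

Choose $\psi_0\in\mathcal E$ with $\sigma_{\psi_0}(t_0)=1$. Then $\int\sigma_{\psi_0}g_1=(w_1(T),\psi_0)=O(\delta^2)$. Since $\int|t-t_0||g_1|\lesssim\delta^{15/8}$, it follows that $|\int g_1|\lesssim\delta^{15/8}$.

Let $\mathcal O=\{(x,t):d(x,t-t_0)\le\delta^{1/32}\}$. Expanding the kernel to first order and using Lemma 2.1, we obtain

$$
|w_1(x,t)|\lesssim e^{\omega_0t}\,\delta^{15/8-1/16}=e^{\omega_0t}\,\delta^{29/16}\qquad\text{outside }\mathcal O,\quad t\ge0.\tag{6.5}
$$

Because $29/8>\alpha+1$, the complement of $\mathcal O$ contributes $o(\varepsilon\delta^{\alpha+1})=o(\Lambda\delta)$ to $\iint p^\circ\mathcal R$.

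In $\mathcal O$ we have $p^\circ_{xx}\ge m_0/2$ by Lemma 3.1, and $|\sigma^\circ|\lesssim\delta^{k/32}\le\delta^4$ by (6.2). Thus $p^\circ\ge\frac14m_0x^2-C\delta^4$ there, and

$$
\iint p^\circ\mathcal R\ge\frac{\varepsilon bm_0}{16}\iint_{\mathcal O}x^2w^2-o(\Lambda\delta).
$$

Insert this in (6.4), and recall that $\Lambda=\varepsilon c_\gamma bm_0\delta^\alpha$. We arrive at

$$
|w(T)|_0\lesssim\delta^4,\qquad \iint_{\mathcal O}x^2w^2\le C_\gamma\eta\,\delta^{\alpha+1}.\tag{6.6}
$$

*Step 5: the averages of the control are small.* By (6.5) and (6.6), for small $\varepsilon$,

$$
\int_{\mathbb R}\int_0^1e^{-4\omega_0(t-t_0)}x^2w_1^2\,dx\,dt\le C_\gamma\eta\,\delta^{\alpha+1}.
$$

Put $G(s)=e^{-2\omega_0\delta s}g_1(t_0+\delta s)$, so that $|G|\le3$. Plancherel's theorem and (2.4) give

$$
\int_{|\xi|\ge C\delta}|\xi|^{-\alpha}|\widehat G(\xi)|^2d\xi\le C_\gamma\eta .
$$

The remaining frequencies contribute $O(\delta\|G\|_{L^1}^2)=O(\delta^{7/8})$ to $\int|\widehat G|^2$. Therefore $\|G\|^2_{H^{-\alpha/2}(\mathbb R)}\le C_\gamma\eta$.

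Test $G$ against mollified indicator functions and use $|G|\le3$. This shows that $\eta=\eta(\gamma)$ can be fixed so that $|\int_JG|\le\eta_0/2$ for every interval $J\subset D$. On $D$, the function $Z(s)=z(t_0+\delta s)$ equals $G+o(1)$. Hence $|\int_JZ|\le\eta_0$.

*Step 6: conclusion.* Use the multiplier

$$
\phi=\frac{u(T)-u_T}\lambda=\phi_0+\phi_1+\psi+\frac{w(T)}\lambda .
$$

By (6.6), the last two terms are $O(\Lambda\delta^{-3})$ in $L^2$. So $\phi\to\phi_0\ne0$, and the target is unreachable.

Let $\sigma,\kappa$ correspond to $(z,\phi)$, and set

$$
\Sigma(s)=\frac{\sigma(t_0+\delta s)}\Lambda,\qquad \beta(s)=\frac{\kappa(t_0+\delta s)}{\varepsilon\kappa_0}.
$$

Condition (a) of Proposition 4.1 follows from (3.4). By Lemma 3.1, $\beta\to1$ uniformly on $D$, so (c) holds. Finally, on $D$,

$$
\frac{d^4}{ds^4}\frac{\sigma_\phi(t_0+\delta s)}\Lambda=(s^k)^{(4)}-Q^{(4)}(s)+o(1).
$$

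This is bounded by $B-1$ in absolute value, since $k>128$. Now (3.6) gives (b), because its rescaled error is $o(1)\,h^\nu(h^\alpha+|\Sigma|)$.

Proposition 4.1 shows that $z$ is continuous with $|z|\le\frac12$ for $|t-t_0|\le\delta/8$. Since $k-\alpha>1/\vartheta$, we have $\delta/8\ge\varepsilon^\vartheta$ for small $\varepsilon$. Undoing the scaling completes the proof. ∎

**Proposition 6.3 (Sharpness of the threshold).** *Let $2/5<\gamma<1$, with $f$, $u_0$ and the bounds as in Theorem 6.2. For small $\varepsilon$ there is a target for which every optimal control jumps between the two bounds at a time where $\kappa>0$.*

*Proof.* Use the normalization (6.1), and take $\phi_0$ from Lemma 6.1 with $k=1$. Let $z^\circ=-\operatorname{sgn}\sigma_{\phi_0}$, with state $u^\circ$, and let $u_T=u^\circ(T)-\phi_0$. For an optimal $z$ and $w=u-u^\circ$,

$$
\tfrac12|w(T)|_0^2\le-(w(T),\phi_0)=-\int\sigma_{\phi_0}(z-z^\circ)+O(\varepsilon)\le C\varepsilon .
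$$

Hence $\phi=u(T)-u_T\to\phi_0$. On a fixed small interval $I$ around $t_0$, it follows that $\kappa>0$, that $\sigma_\phi'\ge c>0$, and that $\sigma$ has opposite signs at the endpoints.

Since $\alpha>1$, the function $R*z$ is Lipschitz on $I$. If $t,t'\in I$ are zeros of $\sigma$, then (3.5) gives

$$
c|t-t'|\le|\sigma_\phi(t)-\sigma_\phi(t')|\lesssim\varepsilon|t-t'| .
$$

So $\sigma$ has exactly one zero in $I$, and $z$ jumps there by (3.4). ∎

## 7. Appendix

**Proof of Lemma 2.1.** Put $\mu=\zeta^{\gamma/2}$ and $\mu_c=(\zeta^\gamma-c)^{1/2}$. Then

$$
\widehat K_c(x,\zeta)=\frac{\cosh\mu_c(1-x)}{\mu_c\sinh\mu_c}.
$$

For $|\arg\zeta|\le3\pi/4$ and $|\zeta|$ large, we have $\operatorname{Re}\mu\gtrsim|\mu|$ and $\mu_c=\mu+O(|\mu|^{-1})$. Therefore, for some $c'>0$,

$$
|\widehat K_c|\lesssim|\mu|^{-1}e^{-c'x|\mu|},\qquad |\widehat K_c-\widehat K|\lesssim|\mu|^{-2}e^{-c'x|\mu|}.\tag{7.1}
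$$

For $x>0$ the Bromwich integral converges together with all its time derivatives, which gives smoothness.

For $t>0$, deform the contour to the boundary of the region just described. The circular arc contributes $O(e^{Ct})$. The rays contribute at most a multiple of

$$
\int_0^\infty\rho^{j-\beta}e^{-c''(\rho t+x\rho^{\gamma/2})}\,d\rho\lesssim d^{\beta-1-j},
$$

with $\beta=\gamma/2$ for $K_c$ and $\beta=\gamma$ for $K_c-K$. For $K$ itself no arc is needed.

Finally, for $\zeta=i\xi$,

$$
\int_0^\infty\frac{x^2}2|\widehat K|^2dx=|\mu|^{-2}(2\operatorname{Re}\mu)^{-3}=c_\gamma|\xi|^{-\alpha}.
$$

The part $x>1$ decreases rapidly in $\xi$. The same computation at $\zeta=2\omega_0+i\xi$, combined with (7.1), completes (2.4). ∎

**Proof of Lemma 2.2.** The integral of $d^{s-1-\gamma/2}$ is $O(\rho^s)$ over $\{d<\rho\}$ if $s>0$, and over $\{d>\rho\}$ if $s<0$. Let $N=\lfloor\lambda+r\rfloor$ and

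$$
\Pi(h)=\sum_{j\le N}\frac{(-h)^j}{j!}\iint F\,\partial_\tau^jL .
$$

These integrals converge. On $\{d\ge2|h|\}$, the Taylor remainder times $F$ is $O(|h|^{N+1}d^{\lambda+r-N-2-\gamma/2})$. On $\{d<2|h|\}$, estimate $L(x,\tau-h)F$ and the Taylor terms separately. Each contribution is $O(|h|^{\lambda+r})$. ∎

**Proof of Lemma 3.1.** Picard iteration gives a unique $u\in C([0,T];L^2)$. By (2.2), $u$ is bounded in $V_s$ for every $s<3/2$. It is therefore Hölder continuous in $x$ with every exponent below one. Since $\mathbb B\in V_{-3/4}$, (2.2) and (F1) give $u\in C^{\gamma/8}([0,T];V_1)$.

Next write

$$
u-v=u_0+P*(f(u)-Au_0)+(K_0-K)*z .
$$

By (F1), the middle term belongs to $C^{2\gamma/3}([0,T];V_{2/3})$, and $V_{2/3}\hookrightarrow C[0,1]$. By (F1) and Lemma 2.1, the last term is $C^\gamma$ in time and $v$ is $C^{\gamma/2}$ in time, uniformly in $x$. This proves part 1. It also gives $\|q-a\|_{C^\theta([0,T];V_1)}\lesssim\mathcal N$.

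Solve (3.1) by iteration in the algebra $V_1$. The bound on $|p(t)|_1$ follows from (2.2) and Gronwall's inequality. In particular, $qp$ is integrable and locally bounded with values in $V_1$.

Split $qp$ with a time cutoff equal to one near $I$. The remote part contributes a function that is smooth on $I$. Applying (F1) to the local part gives first $p\in C^\gamma_{loc}$, then $qp\in C^\theta_{loc}$, and then $p\in C^{\gamma+\theta}_{loc}$, all with values in $V_1$.

Testing (3.1) with eigenfunctions gives $\partial_{t,T}^\gamma p+Ap=qp$. By (F2), $Ap\in C^\theta_{loc}((0,T);V_1)$, which also gives the boundary condition. The same argument applies to $p_\phi$. It applies to $p-p_\phi$ as well, which has potential $a$, zero terminal datum and source $(q-a)p$. ∎

**Proof of Lemma 6.1.** Fix $t_1\in[0,T)\setminus\{t_0\}$. We first show that the functionals

$$
\phi(0),\qquad \partial_x^2p_\phi(0,t_0),\qquad \sigma_\phi(t_1),\qquad \sigma_\phi^{(j)}(t_0)\quad(0\le j\le k)
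$$

are linearly independent on $\mathcal E$.

Take $\phi=\cos l\pi x$ and $\lambda=l^2\pi^2-a$. Then $\phi(0)=1$ and $\partial_x^2p_\phi(0,t)=-(\lambda+a)\sigma_\phi(t)$. The asymptotic expansion of the Mittag-Leffler function [9] gives

$$
\sigma_\phi(t)\sim\sum_{i\ge1}\frac{(-1)^i}{\Gamma(-i\gamma)}\,\lambda^{-i-1}(T-t)^{-1-i\gamma}\qquad(l\to\infty),
$$

and the corresponding expansions for all time derivatives.

Consider a linear relation among the functionals. The orders $\lambda^0$ and $\lambda^{-1}$ show that its first two coefficients vanish. Call the others $c$ and $c_j$. For each of the infinitely many $i$ with $i\gamma\notin\mathbb N$,

$$
c\Big(\frac{T-t_0}{T-t_1}\Big)^{1+i\gamma}+\sum_{j=0}^k\frac{c_j}{(T-t_0)^j}\prod_{r=1}^j(i\gamma+r)=0 .
$$

The first term is exponential in $i$, with base different from one. The second is a polynomial in $i$. Both must vanish, so $c=0$ and all $c_j=0$. This proves independence, and hence part 1.

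For part 2, restrict to those $\phi$ with $\sigma_\phi^{(j)}(t_0)=0$ for $j<k$, and put

$$
G_\phi(t)=(T-t)^{1-\gamma}(t-t_0)^{-k}\sigma_\phi(t).
$$

This function is continuous on $[0,T]$ and smooth on $[0,T)$. Its value at $T$ is a nonzero multiple of $\phi(0)$. By independence, $\phi\mapsto G_\phi(t)$ is a nonzero functional for every $t\in[0,T]$.

By compactness, the same holds on some finite-dimensional subspace. Enlarge that subspace so that $G_\phi(t_0)$ and $\partial_x^2p_\phi(0,t_0)$ are independent on it. By parametric transversality [4, 11], for almost every $\phi$ in this subspace the zeros of $G_\phi$ in $(0,T)$ are simple. Also $G_\phi(0)G_\phi(T)\ne0$ for almost every $\phi$, and then the zeros are finite in number. Choose such a $\phi_0$ in the open cone where both $G_\phi(t_0)$ and $\partial_x^2p_\phi(0,t_0)$ are positive. ∎
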